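\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Rec}{\mathrm{Opt}_{\mathrm{Rec}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\Mom}{Mom}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\title{Chasing Semidefinite Bodies}
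\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex sets $K_1,\dots,K_T$ of positive semidefinite $n\times n$ matrices arrive online. We must keep $n$ vectors whose Gram matrix lies in the current set, while moving the vectors as little as possible. The positive body chasing problem of Bhattacharya, Buchbinder, Levin and Saranurak is a case in which only the diagonal is constrained. Allowing relative error $\eps$ in each vector, we give a deterministic $O(\eps^{-1}\log^5(nT))$-competitive algorithm for arbitrary convex sets. For unit vectors the dependence on $T$ can be removed.

This takes competitive recourse from linear to semidefinite programming. For \emph{every} constraint satisfaction problem (CSP), we maintain an assignment that essentially attains the approximation ratio of the basic semidefinite relaxation, such as $0.878$ for Max-Cut. On every update sequence its recourse is within $O(\log^5 n)$ of the offline optimum.

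We also prove lower bounds that hold for computationally unbounded algorithms. They give a dichotomy over all finite domains: a satisfiable dynamic CSP can be almost satisfied with polylogarithmic competitive recourse if its language has bounded width, and otherwise this needs competitive recourse $n^{\Omega(1)}$. For Max-3SAT, the approximation threshold under polylogarithmic competitive recourse is exactly $7/8$.
\end{abstract}

\section{Introduction}

A \emph{semidefinite body} is a nonempty closed convex set of positive semidefinite $n\times n$ matrices. In the problem of \emph{chasing semidefinite bodies}, bodies $K_1,\dots,K_T$ arrive one at a time. After seeing $K_t$ we choose a \emph{configuration} $v^t=(v^t_1,\dots,v^t_n)$ of vectors in $\ell_2$ whose Gram matrix $\Gram(v^t)$ is, approximately, in $K_t$. We start from $v^0=0$. Given weights $w_i>0$, we pay $\sum_t d(v^{t-1},v^t)$, where
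\[
d(u,v)=\sum_{i=1}^n w_i\,\big\|u_i^\sharp-v_i^\sharp\big\|
\qquad\text{and}\qquad a^\sharp=\|a\|\,a .
\]
This metric covers two familiar ones. Fix a unit vector $e$. On configurations $(\sqrt{x_i}\,e)_i$ it is the weighted $\ell_1$ distance between the points $x$. On configurations $(\pm e)_i$ it is twice the weighted Hamming distance.

The question comes from work of Bhattacharya, Buchbinder, Levin and Saranurak \cite{BBLS23}. Chasing general convex bodies \cite{FL93} has a competitive ratio polynomial in the dimension. They showed that a little slack makes the ratio logarithmic for packing-covering polytopes in $\ell_1$. Rounding then gave dynamic algorithms with \emph{competitive recourse}: on each input, the solution changes at most polylogarithmically more often than that of the best offline algorithm.

That approach starts from a linear relaxation, and many basic problems have no good one. For Max-Cut, linear relaxations of polynomial size do no better than a random cut \cite{CLRS16}. This leaves two questions. Are the guarantees of semidefinite programming compatible with competitive recourse? And which problems admit competitive recourse at all, given that the model puts no limit on computation? We answer the first question for all constraint satisfaction problems. We answer the second for all constraint languages, in the regime where the offline solution satisfies every constraint and the online one must satisfy almost all.

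\subsection{Our Results}

A configuration $v$ is \emph{$\eps$-feasible} for $K$ if there is a configuration $\hat v$ with $\Gram(\hat v)\in K$ and $\|v_i-\hat v_i\|\le\eps\|\hat v_i\|$ for all $i$. The benchmark $\Opt$ is the infimum cost of exactly feasible configurations.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2]$. There are deterministic online algorithms that are $\eps$-feasible at all times and have the following competitive ratios.
\begin{enumerate}
\item[(1)] $O(\eps^{-1}\log^5(nT))$ for arbitrary semidefinite bodies. The algorithm need not know $T$.
\item[(2)] $O(\eps^{-1}\log^5(n\Delta/\eps))$ for every $T$, if the numbers $w_iX_{ii}$, over all $i$, $t$ and $X\in K_t$, lie in a known interval $[\lambda,\lambda\Delta]$ with $\lambda>0$.
\end{enumerate}
\end{theorem}

The bodies need no packing or covering structure. To chase a positive body $K\subseteq\R^n_+$, request $\{X\succeq0:\operatorname{diag}X\in K\}$ and output $x_i=\|v_i\|^2/(1-\eps)^2$. This point satisfies the covering constraints, and satisfies the packing constraints up to a factor $1+O(\eps)$. Hence the lower bound of \cite{BBLS23} applies, and the exponent of $1/\eps$ in part (1) is optimal. In this special case their upper bound is better than ours: it has one logarithm, and involves neither $T$ nor $\Delta$.

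\paragraph{Competitive Recourse for Constraint Satisfaction.}
A \emph{language} $\Gamma$ is a finite set of payoff functions $[q]^r\to[0,1]$. A \emph{constraint} $C$ applies one of them to a tuple of variables, and an \emph{instance} $I$ is a probability distribution on constraints. The value of an assignment $\sigma\in[q]^n$ is $\val_I(\sigma)=\E_{C\sim I}\,C(\sigma)$. Write $\opt(I)$ for the maximum value and $\sdp(I)$ for the value of the basic semidefinite relaxation (Section~\ref{sec:sdp}).

At time $t$ we receive an instance $I_t$ and a target $c_t\le\opt(I_t)$, for example $c_t=\opt(I_t)$, and we output an assignment $\sigma^t$. Consecutive instances may differ arbitrarily. The \emph{recourse} is the number of times a variable receives a new value, including the $n$ initial values. Let $\Rec$ be the least recourse of a sequence with $\val_{I_t}(\sigma^t)\ge c_t$ for all $t$. An algorithm has \emph{competitive recourse} $\rho$ if its expected recourse is at most $\rho\cdot\Rec$. Randomized algorithms face an oblivious adversary.

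\begin{theorem}\label{thm:csp}
Fix $\Gamma$ and $a,b\ge0$ such that $\opt(I)\ge a\cdot\sdp(I)-b$ for all instances $I$. For every $\eps\in(0,1/2]$ there is a randomized online algorithm with
\[
\E\,\val_{I_t}(\sigma^t)\ \ge\ a\,c_t-b-\eps\qquad\text{for all }t,
\]
whose recourse is $O(\eps^{-2}\log^5(n/\eps))\cdot\Rec$ with probability one. The constant depends only on $\Gamma$, $a$ and $b$.
\end{theorem}

Taking $b=0$ gives the integrality ratio of the relaxation. Under the Unique Games Conjecture no polynomial-time algorithm beats this ratio, even on a single instance \cite{Rag08}. For Max-Cut it is at least $0.878$ \cite{GW95}. We know of no earlier algorithm for Max-Cut with polylogarithmic competitive recourse and ratio above $1/2$.

\paragraph{The Limits of Competitive Recourse.}
Hardness of approximation says nothing about an online algorithm with unlimited time. Indeed, when one constraint of an unweighted instance changes per step, occasional exact recomputation gives a $(1-\eps)$-approximation with $O(1/\eps)$ amortized changes per step. Competitive recourse behaves differently. Recall that a language of relations has \emph{bounded width} if local consistency checking decides satisfiability. Examples are 2-SAT, Horn-SAT and unique games.

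\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\Gamma$ be a finite set of relations on a finite domain, and let all targets be $c_t=1$.
\begin{enumerate}
\item[(1)] If $\Gamma$ has bounded width, then for every fixed $\eps>0$, expected value $1-\eps$ can be maintained with competitive recourse $O(\log^5n)$.
\item[(2)] Otherwise there are $\eps,\kappa>0$ such that every online algorithm that maintains expected value $1-\eps$ has competitive recourse at least $n^\kappa$, for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sat}
Fix $\eps>0$. For Max-3SAT, with at most three literals per clause, expected value $\frac78c_t-\eps$ can be maintained with competitive recourse $O(\log^5n)$. Maintaining expected value $(\frac78+\eps)c_t$ is impossible with competitive recourse $\log^{O(1)}n$.
\end{theorem}

Both lower bounds are unconditional, and both hold even if an arbitrary additive term is allowed. Table~\ref{tab} summarizes the results. We do not know whether the semidefinite ratio is the unconditional threshold for every language, or even for Max-Cut. We also do not study update time. We only note that, given the targets, each step of Theorem~\ref{thm:csp} solves one convex program of polynomial size.

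\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Expected value & Competitive recourse & Ref.\\
\midrule
Any Max-CSP with SDP ratio $a$ & $a\,c_t-\eps$ & $O(\log^5n)$ & Thm.~\ref{thm:csp}\\
Max-Cut & $0.878\,c_t-\eps$ & $O(\log^5n)$ & Thm.~\ref{thm:csp}\\
Max-3SAT & $\frac78c_t-\eps$ & $O(\log^5n)$ & Thm.~\ref{thm:sat}\\
Max-3SAT & $(\frac78+\eps)c_t$ & not polylogarithmic & Thm.~\ref{thm:sat}\\
Bounded width, $c_t=1$ & $1-\eps$ & $O(\log^5n)$ & Thm.~\ref{thm:dich}\\
Any other language, $c_t=1$ & $1-\eps$, some $\eps>0$ & at least $n^{\Omega(1)}$ & Thm.~\ref{thm:dich}\\
\bottomrule
\end{tabular}
\caption{Results for dynamic constraint satisfaction, with $\eps$ constant.}\label{tab}
\end{table}

\subsection{Connections to Previous Work}

\paragraph{Chasing and Competitive Recourse.}
General convex bodies can be chased with ratio linear in the dimension \cite{AGTG21,Sel20}, and a recent preprint gives a linear lower bound in every norm \cite{Chr26}. The framework of \cite{BBLS23} has been extended to clustering \cite{BLY25}, monotone submodular objectives \cite{BNW25} and contention resolution \cite{FKLS26}. All of these chase a point in the nonnegative orthant. Our model with targets follows \cite{BBLS23,BNW25}. Competitive recoloring \cite{AMPT23} treats particular CSPs, with no constraint violated. Online semidefinite programs have been studied with monotonically growing solutions, for covering \cite{EKN16} and for matrix factorization \cite{NTU26}.

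\paragraph{Online Matrix Learning.}
Entropic regularization of matrices is a standard tool \cite{TRW05,AK16}, and semidefinite methods give low regret for online Max-Cut and other local prediction problems \cite{HKS12,Chr14}. Herbster, Pasteris and Tse \cite{HPT20} use a tree over time to bound mistakes against a changing comparator, and our lifting is of the same kind. These results bound prediction error. They do not bound the movement of a factorization.

\paragraph{Robustness and Stability of CSPs.}
Bounded width characterizes robust satisfiability in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$ \cite{DK13,BK16}. We use both the rounding theorem and the algebra behind that result. Proof systems and codes have also given unconditional lower bounds on the \emph{sensitivity} of approximation algorithms \cite{FY24,YZ26}. Wang and Yoshida \cite{WY26} prove a bounded-width dichotomy for average sensitivity on the Boolean domain. Sensitivity compares changes of the output with changes of the input, so it gives no guarantee against an offline solution that stays fixed through many updates.

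\subsection{Techniques and Overview}

The algorithm of \cite{BBLS23} projects in KL divergence, and it is natural to try the matrix analogue. Two things go wrong. First, flipping one of $n$ signs changes the Gram matrix by $\Theta(\sqrt n)$ in trace norm, so a cheap offline move can be expensive for the potential. Second, rounding needs the individual vectors to be stable, whereas a projection only controls the matrix.

We deal with the first problem by making the offline solution static. Each vector is replaced by one vector for every dyadic interval of time, and its value at a given time is the sum over the intervals containing that time. An entire offline trajectory becomes a single matrix, whose \emph{trace} is the offline cost up to a logarithmic factor. The requests become nested constraints on this matrix, and we keep the feasible matrix $Z$ of least relative entropy.

For the second problem we read the vectors off the symmetric square root $Z^{1/2}$. The squared Frobenius distance between the square roots at any two times is at most the growth of the entropy between those times. This bounds squared movement, which by itself says little about the length of the path. However, we move a vector only when it has drifted by a fraction $\eps$ of its length, and such a jump costs at most $3/\eps$ times its square. Each vector picks its own jump times. A dyadic argument of Rademacher--Menshov type handles all these choices at once; similar arguments bound lazy updates in interior point methods \cite{LV21}. Section~\ref{sec:alg} gives the details.

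In Section~\ref{sec:round} we adapt the scheme of Raghavendra and Steurer \cite{RS09} so that it ignores the instance. The value of a variable then changes only when its own vectors, or one reference vector, change.

The lower bounds, in Appendix~\ref{sec:lb}, hide a codeword and reveal its message one symbol at a time. The offline algorithm holds the codeword throughout. The online algorithm must rewrite a large part of its assignment for each new symbol. For Max-3SAT we use a three-query locally decodable code. For the dichotomy we use a small proof of proximity built from standard parts \cite{ALMSS98,BGHSV06}.

\section{Preliminaries}

\textbf{Notation.} We assume $n\ge2$. Logarithms are natural unless a base is shown. For vectors $a,b$,
\begin{equation}\label{eq:sharp}
\tfrac12\|a-b\|^2\ \le\ \tfrac12\|a-b\|(\|a\|+\|b\|)\ \le\ \|a^\sharp-b^\sharp\|\ \le\ \|a-b\|(\|a\|+\|b\|).
\end{equation}
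To see this, write $a^\sharp-b^\sharp=\frac{\|a\|+\|b\|}{2}(a-b)+\frac{\|a\|-\|b\|}{2}(a+b)$. The two terms have nonnegative inner product, and the second is no longer than the first.

For $Z,Y\succeq0$ with the range of $Z$ inside that of $Y$, let
\[
\KL(Z\,\|\,Y)=\tr(Z\log Z-Z\log Y-Z+Y).
\]
The next lemma combines two standard facts. We include a proof that covers singular minimizers.

\begin{lemma}\label{lem:pyth}
Let $Z_0\succ0$ and $R(Z)=\KL(Z\,\|\,Z_0)$. On any semidefinite body $\mathcal Q$, the function $R$ has a unique minimizer $Y$, and
\[
\|Z^{1/2}-Y^{1/2}\|_F^2\le R(Z)-R(Y)\qquad\text{for all }Z\in\mathcal Q .
\]
\end{lemma}

\begin{proof}
For scalars, $\log x\le x-1$ gives $\lambda\log(\lambda/\mu)-\lambda+\mu\ge(\sqrt\lambda-\sqrt\mu)^2$. Let two matrices $Z,Z'$ have orthonormal eigenvectors $p_i,p'_j$ and eigenvalues $\lambda_i,\mu_j$. Summing the scalar inequality with weights $\langle p_i,p_j'\rangle^2$ gives
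\[
\KL(Z\,\|\,Z')\ge\|Z^{1/2}-Z'^{1/2}\|_F^2 .
\]
A minimizer $Y$ exists because $R$ is continuous and coercive. For $\theta\in(0,1)$ let $Y_\theta=(1-\theta)Y+\theta Z\in\mathcal Q$. Expanding the definitions,
\[
(1-\theta)\KL(Y\,\|\,Y_\theta)+\theta\KL(Z\,\|\,Y_\theta)=(1-\theta)R(Y)+\theta R(Z)-R(Y_\theta)\le\theta\,(R(Z)-R(Y)).
\]
Hence $\|Z^{1/2}-Y_\theta^{1/2}\|_F^2\le R(Z)-R(Y)$. Letting $\theta\to0$ proves the inequality, and uniqueness follows from it.
\end{proof}

\textbf{Removing the Weights.} Replace $v_i$ by $\sqrt{w_i}\,v_i$ and rescale the bodies accordingly. This preserves costs and $\eps$-feasibility, so in Section~\ref{sec:alg} we take $w_i=1$. In part (2) of Theorem~\ref{thm:main}, a further common scaling gives $1\le X_{ii}\le\Delta$.

\section{An Algorithm for Chasing Semidefinite Bodies}\label{sec:alg}

The algorithm runs in phases. We first describe and analyze one phase. The two parts of Theorem~\ref{thm:main} differ only in how the phases are scheduled.

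\subsection{The Algorithm}

A phase has two parameters, an integer $h\ge1$ and a real $\beta>0$. Let $N=2^h$. Let $\mathcal D$ be the set of dyadic intervals of $[N]$; those of \emph{level} $\ell\in\{0,\dots,h\}$ partition $[N]$ into blocks of length $2^\ell$. We work in $\R^M\subset\ell_2$, where $M=n|\mathcal D|<2nN$, with basis vectors $e_{i,I}$ for $i\in[n]$ and $I\in\mathcal D$. For $j\in[N]$, let $A_j$ be the $M\times n$ matrix whose $i$th column is
\[
\sum_{I\in\mathcal D:\ j\in I}e_{i,I}.
\]
Set $Z_0=(\beta/M)\,\mathrm{Id}$ and $R(Z)=\KL(Z\,\|\,Z_0)$.

The phase keeps a list $B_1,\dots,B_k$ of \emph{recorded} bodies and a configuration $v$. Initially $k=0$ and $v=0$. While $k<N$, it handles a request $K$ as follows.
\begin{enumerate}
\item Let $Z$ minimize $R$ subject to
\[
Z\succeq0,\qquad A_j^\top ZA_j\in B_j\ \ (j\le k),\qquad A_{k+1}^\top ZA_{k+1}\in K .
\]
\item Let $\hat v_1,\dots,\hat v_n$ be the columns of $Z^{1/2}A_{k+1}$.
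\item For each $i$ with $\|v_i-\hat v_i\|>\eps\|\hat v_i\|$, set $v_i\gets\hat v_i$. Call this a \emph{jump}.
\item If some vector jumped, record the request: set $B_{k+1}=K$, $Z_{k+1}=Z$ and $\hat v^{k+1}=\hat v$, and increase $k$ by one. Otherwise forget the request.
\end{enumerate}
The program in step 1 is feasible. Indeed, choose a matrix from each of the $k+1$ bodies, place the $j$th on the coordinates $e_{1,\{j\}},\dots,e_{n,\{j\}}$, and put zeros elsewhere. Since $\Gram(\hat v)=A_{k+1}^\top ZA_{k+1}\in K$, the configuration $v$ is $\eps$-feasible after step 3.

\subsection{Analysis Framework}

Fix a phase that records $k\ge1$ requests, and let $Q$ be the sum of the squared lengths of its jumps. A jump from $a$ to $b$ has $\|a\|+\|b\|\le\|a-b\|+2\|b\|\le(3/\eps)\|a-b\|$. By \eqref{eq:sharp}, the phase costs at most $3Q/\eps$. Returning to $0$ at its end at most doubles this, so
\begin{equation}\label{eq:cost}
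\text{cost of the phase}\ \le\ 6Q/\eps .
\end{equation}

Let $y^1,\dots,y^k$ be any configurations with $\Gram(y^j)\in B_j$, and put
\[
P=d(0,y^1)+\sum_{j=2}^k d(y^{j-1},y^j).
\]
We bound $Q$ in terms of $P$, using $R(Z_k)$ as the link between them.

\begin{lemma}[Bounding entropy by offline movement]\label{lem:lift}
We have
\[
R(Z_k)\le\beta+2hP\log(1+2hMP/\beta).
\]
\end{lemma}

\begin{proof}
Set $y^j=y^k$ for $k<j\le N$. Define $u_{i,[N]}=y^1_i$. For any other $I\in\mathcal D$, with parent $I'$, define
\[
u_{i,I}=y_i^{\min I}-y_i^{\min I'} .
\]
Telescoping gives $\sum_{I\ni j}u_{i,I}=y^j_i$. So the Gram matrix $Z^*$ of the vectors $u_{i,I}$ satisfies $A_j^\top Z^*A_j=\Gram(y^j)\in B_j$ for all $j\le k$. Therefore $R(Z_k)\le R(Z^*)$.

The root interval contributes $d(0,y^1)$ to $\tr Z^*$, and left children contribute nothing. By \eqref{eq:sharp}, a right child $I$ contributes at most $2\,d(y^{\min I'},y^{\min I})$. This is at most twice the movement of $y$ inside $I'$. The parents on one level are disjoint, and there are $h$ levels below the root. Hence $\tr Z^*\le2hP$. In particular every eigenvalue of $Z^*$ is at most $2hP$, and
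\[
R(Z^*)=\tr\big(Z^*\log(MZ^*/\beta)\big)-\tr Z^*+\beta\le2hP\log(1+2hMP/\beta)+\beta.\qedhere
\]
\end{proof}

\begin{lemma}[Bounding jumps by entropy]\label{lem:var}
We have $Q\le72h^3\,(R(Z_k)+\beta)$.
\end{lemma}

\begin{proof}
Set $Z_j=Z_k$ for $k<j\le N$. The matrices $Z_0,Z_1,\dots,Z_N$ minimize $R$ over a decreasing sequence of bodies, the first being the whole cone. By Lemma~\ref{lem:pyth},
\begin{equation}\label{eq:tele}
\|Z_{j'}^{1/2}-Z_j^{1/2}\|_F^2\le R(Z_{j'})-R(Z_j)\qquad(0\le j\le j'\le N).
\end{equation}
For a finite sequence $z=(z^0,z^1,\dots)$ of vectors, define its \emph{square variation}
\[
V(z)=\max_{j_0<j_1<\cdots}\ \sum_s\|z^{j_s}-z^{j_{s-1}}\|^2 .
\]
Put $\hat v^0=0$. The successive values of $v_i$ form a subsequence of $\hat v_i=(\hat v_i^0,\dots,\hat v_i^k)$, so $Q\le\sum_iV(\hat v_i)$. We bound this sum in two steps.

\emph{The columns of the square root.} Let $z_{i,I}^j=Z_j^{1/2}e_{i,I}$ for $0\le j\le N$. Every interval of $[N]$ is a disjoint union of at most $2h$ dyadic intervals. Disjoint intervals use distinct dyadic intervals, so Cauchy--Schwarz gives
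\[
V(z_{i,I})\le2h\sum_{J\in\mathcal D}\big\|z_{i,I}^{\max J}-z_{i,I}^{\min J-1}\big\|^2 .
\]
Sum over $(i,I)$ and apply \eqref{eq:tele}. On each of the $h+1\le2h$ levels of intervals $J$, the bounds telescope to $R(Z_k)$. Hence
\begin{equation}\label{eq:cols}
\sum_{i,I}V(z_{i,I})\le4h^2R(Z_k).
\end{equation}

\emph{From columns to vectors.} For $1\le j\le k$, let $g_{i,\ell}^j=z^j_{i,I}$, where $I$ is the interval of level $\ell$ that contains $j$. Let $g^0_{i,\ell}=0$. Then $\hat v_i^j=\sum_\ell g^j_{i,\ell}$, and so $V(\hat v_i)\le2h\sum_\ell V(g_{i,\ell})$.

Consider indices $j_0<j_1<\cdots$ in the definition of $V(g_{i,\ell})$. Consecutive pairs that lie in a common interval $I$ of level $\ell$ contribute at most $V(z_{i,I})$ in total. For every other pair use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. Each interval is entered at most once and left at most once, so
\[
V(g_{i,\ell})\le\sum_{I\text{ of level }\ell}\Big(V(z_{i,I})+4\max_j\|z^j_{i,I}\|^2\Big)\le\sum_{I\text{ of level }\ell}\Big(9V(z_{i,I})+\frac{8\beta}{M}\Big).
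\]
The last step uses $\|z_{i,I}^j\|^2\le2V(z_{i,I})+2\|z_{i,I}^0\|^2$ and $\|z^0_{i,I}\|^2=\beta/M$. Summing over $i$ and $\ell$ and applying \eqref{eq:cols} gives $Q\le2h\,(36h^2R(Z_k)+8\beta)$.
\end{proof}

Together the two lemmas give
\begin{equation}\label{eq:phase}
Q\le144\,h^3\Big(\beta+hP\log(1+2hMP/\beta)\Big).
\end{equation}

\subsection{Arbitrary Bodies: an $O(\eps^{-1}\log^5(nT))$ Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\Opt_t$ be the offline optimum for the first $t$ requests. It is nondecreasing in $t$ and is determined at time $t$. While $\Opt_t=0$, the closed set $K_t$ contains matrices of arbitrarily small trace. So it contains $0$, and we stay at $0$.

Afterwards, let $h_t$ be the least number in $\{1,2,4,\dots\}$ with $2^{h_t}\ge t$. Let $\beta_t$ be the least integer power of two with $\beta_t\ge\Opt_t$. Start a new phase, with these parameters, whenever the pair $(h_t,\beta_t)$ changes.

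A phase with parameters $(h,\beta)$ receives at most $2^h$ requests, so its list never overflows. Take an offline trajectory of cost at most $2\beta$ up to the last time of the phase, and restrict it to the recorded requests. By the triangle inequality $P\le2\beta$. So \eqref{eq:phase} gives $Q=O(h^4(h+\log n)\beta)$.

Different phases have different pairs $(h,\beta)$. Both entries are powers of two, with $h=O(\log(2T))$ and $\beta\le2\,\Opt$. Summing the geometric series gives $\sum Q=O(\log^5(nT))\cdot\Opt$. Now apply \eqref{eq:cost}.
\end{proof}

\subsection{Removing the $T$}

When the diagonal is bounded below, every recorded request makes a definite amount of progress. A phase of polynomial length then forces the offline algorithm to pay for our restart.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Recall that $1\le X_{ii}\le\Delta$. Take $\beta=1$, and suppose $N\ge n\Delta$. Then $1\le P\le2n\Delta N\le2N^2$ and $M\le2N^2$. So \eqref{eq:phase} gives
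\[
Q\le C_0h^5P
\]
for an absolute constant $C_0\ge1$. Choose the least $h\ge1$ with $2^h\ge2C_0h^5n\Delta/\eps^2$. Then $N\ge n\Delta$ and $h=O(\log(n\Delta/\eps))$. Start a new phase whenever the current one is \emph{full}, that is, has recorded $N$ requests.

Fix a feasible offline trajectory $y$. Every phase records its first request, because $v=0$ and $\hat v_i\ne0$. Let $m_s$ be the movement of $y$ between the first and last recorded requests of phase $s$. Let $P_s$ be the value of $P$ obtained by restricting $y$ to the recorded requests of that phase. Then $P_s\le n\Delta+m_s$, and also $P_1\le d(0,y^1)+m_1$.

Every jump has squared length more than $\eps^2$. So a full phase has $\eps^2N\le Q\le C_0h^5P_s$. This implies $P_s\ge2n\Delta$, and hence $m_s\ge n\Delta$. All phases but the last are full, so
\[
\sum_sP_s\le d(0,y^1)+m_1+\sum_{s\ge2}(m_{s-1}+m_s)\le2\cdot\mathrm{cost}(y).
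\]
Therefore
\begin{equation}\label{eq:allQ}
\sum Q\le2C_0h^5\cdot\Opt,
\end{equation}
and \eqref{eq:cost} finishes the proof.
\end{proof}

For rounding we need to count how often a vector changes at all.

\begin{corollary}\label{cor:unit}
Suppose that all requested matrices have unit diagonal and that $w_i\in[1,W]$. Then the algorithm outputs $\eps$-feasible unit vectors in a fixed finite-dimensional space, and
\[
\sum_t\ \sum_{i:\,v_i^t\ne v_i^{t-1}}w_i=O\big(\eps^{-2}\log^5(nW/\eps)\big)\cdot\Opt .
\]
\end{corollary}

\begin{proof}
All vectors jump at the first request of a phase. So each output vector is a present or past $\hat v_i$, and every change to it involves a jump. After the rescaling that removes the weights, a jump of vector $i$ has squared length more than $\eps^2w_i$. Apply \eqref{eq:allQ} with $\Delta=W$.
\end{proof}

\section{Rounding}\label{sec:round}

Fix a language $\Gamma$ over $[q]$ with $q\ge2$, and fix $a,b$ as in Theorem~\ref{thm:csp}. In this section $O(\cdot)$ may depend on $\Gamma$, $a$ and $b$.

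\subsection{The Basic Relaxation}\label{sec:sdp}

For $\alpha\in[q-1]$, let $\phi_\alpha:[q]\to\{\pm1\}$ equal $1$ at $\alpha$ and $-1$ elsewhere. Together with the constant $1$, these functions form a basis of $\R^{[q]}$. For a set $S$ of variables and $\sigma\in[q]^S$, let $\phi(\sigma)$ be the vector indexed by $\{0\}\cup(S\times[q-1])$ with entries $1$ and $\phi_\alpha(\sigma_x)$. For a signed measure $\mu$ on $[q]^S$, put
\[
\Mom(\mu)=\sum_\sigma\mu(\sigma)\,\phi(\sigma)\phi(\sigma)^\top .
\]
Write $S_C$ for the set of variables of a constraint $C$, and $X[S]$ for the principal submatrix of $X$ on $\{0\}\cup(S\times[q-1])$.

A \emph{solution} for $I$ consists of a matrix $X\succeq0$ with unit diagonal, indexed in this way by all the variables, and a probability distribution $\mu_C$ on $[q]^{S_C}$ for each constraint $C$ of $I$. We require $X[S_C]=\Mom(\mu_C)$. Its value is $\E_{C\sim I}\E_{\sigma\sim\mu_C}C(\sigma)$, and $\sdp(I)$ is the maximum value. Up to a change of basis, this is the basic relaxation of \cite{Rag08,RS09}.

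At time $t$ we will request
\begin{equation}\label{eq:Kt}
K_t=\{X:\ X\text{ is part of a solution for }I_t\text{ of value at least }c_t\}.
\end{equation}
This set is compact and convex. It contains $\phi(\sigma)\phi(\sigma)^\top$ whenever $\val_{I_t}(\sigma)\ge c_t$, so it is nonempty.

\subsection{A Rounding Scheme That Ignores the Instance}

Dimension reduction, discretization and smoothing are used here as in \cite{RS09}. The minimax theorem then gives one rounding rule that works for all constraints at once.

Fix a small $\gamma>0$ and let $D=\lceil\gamma^{-3}\rceil$. Let $\mathcal N$ be a finite $\gamma$-net of the ball of radius $2$ in $\R^{1+D}$, and let $e_0$ be the first basis vector. A \emph{type} is an element of $\mathcal U=\mathcal N^{q-1}\times[D]$. Its last entry is a \emph{tag}, which will keep distinct variables apart.

We regard the types as variables. Let $G$ be the Gram matrix in which index $0$ has the vector $e_0$, and index $(x,\alpha)$ has the $\alpha$th vector of the type $x$. A constraint $C$ on types is \emph{good} if some distribution $\mu$ on $[q]^{S_C}$ has $\Mom(\mu)$ within $7\gamma$ of $G[S_C]$ in every entry. In that case let $s(C)$ be the maximum of $\E_{\sigma\sim\mu}C(\sigma)$ over such $\mu$.

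\begin{lemma}\label{lem:minimax}
There is a distribution on maps $\rho:\mathcal U\to[q]$ such that every good constraint $C$ satisfies
\[
\E_\rho\,C(\rho)\ge a\cdot s(C)-b-O(\gamma).
\]
\end{lemma}

\begin{proof}
There are finitely many maps and finitely many constraints. By the minimax theorem and the hypothesis on $a,b$, it suffices to prove
\[
\sdp(J)\ge\E_{C\sim J}\,s(C)-O(\gamma)
\]
for every instance $J$ made of good constraints. Discard the types that do not occur in $J$, and let $\mu_C$ attain $s(C)$.

The functions $1$, $\phi_\alpha(\sigma_x)$, and $\phi_\alpha(\sigma_x)\phi_{\alpha'}(\sigma_y)$ over unordered pairs $x\ne y$ are linearly independent on $[q]^{S_C}$. So there is a signed measure $\mu'_C$, within $O(\gamma)$ of $\mu_C$, whose integrals of these functions equal the corresponding entries of $G$. It has total mass $G_{00}=1$. Its marginal on $x$ is determined by the entries $G_{0,(x,\alpha)}$, and so does not depend on $C$. Hence there is one symmetric matrix $G'$ with $G'[S_C]=\Mom(\mu'_C)$ for all $C$, which differs from $G$ only in the diagonal blocks $\{x\}\times[q-1]$, and there by $O(\gamma)$.

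Let $Y$ be the moment matrix of a uniformly random assignment. Then $Y=(\E\phi)(\E\phi)^\top+\Sigma$. The covariance matrix $\Sigma$ has one fixed positive definite matrix in each of those diagonal blocks, and is zero elsewhere. For a large enough $\theta=O(\gamma)$ we therefore have $(1-\theta)(G'-G)+\theta\Sigma\succeq0$. Since $G\succeq0$, it follows that
\[
X=(1-\theta)G'+\theta Y\succeq0 .
\]
After enlarging $\theta$ by a constant factor, each $(1-\theta)\mu'_C+\theta\cdot\mathrm{uniform}$ is also nonnegative. These distributions and $X$ form a solution for $J$. Each distribution is within $O(\gamma)$ of $\mu_C$, so the solution has the required value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Apply Corollary~\ref{cor:unit}, with accuracy $\gamma$, to the bodies \eqref{eq:Kt}. Give the vector $v_0$ weight $n$, and every $v_{x,\alpha}$ weight $1$. The resulting vectors lie in a fixed space $\R^M$ and depend only on the input.

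At the outset, sample the following independently: a map $\rho$ from Lemma~\ref{lem:minimax}, a uniform tag in $[D]$ for each variable, and a $D\times M$ matrix $\Pi$ of independent Gaussians with mean $0$ and variance $1/D$. Given the current vectors, define
\[
\pi(u)=\big(\langle u,v_0\rangle,\ \Pi(u-\langle u,v_0\rangle v_0)\big)\in\R^{1+D},
\]
so that $\pi(v_0)=e_0$. The type of a variable $x$ consists of the points of $\mathcal N$ nearest to $\pi(v_{x,1}),\dots,\pi(v_{x,q-1})$, followed by its tag. Ties are broken by a fixed rule. Output $\sigma_x=\rho(\text{type of }x)$.

\emph{Recourse.} The value $\sigma_x$ changes only if $v_0$ or some $v_{x,\alpha}$ changes. So the recourse is at most the sum in Corollary~\ref{cor:unit}. Given offline assignments, multiply the entries of $\phi(\sigma^t)$ by a fixed unit vector. The resulting configurations are feasible. They cost $qn$ initially and at most $4$ for each later reassignment, so $\Opt=O(\Rec)$.

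\emph{Value.} Fix $t$, and let $\hat v$ witness $\gamma$-feasibility. Its Gram matrix belongs to a solution with distributions $\mu_C$ and value at least $c_t$. Fix a constraint $C$ of $I_t$. The inner products among its vectors, including $v_0$, are within $2\gamma$ of $\Mom(\mu_C)$.

For unit vectors $u,u'$, the variable $\langle\pi u,\pi u'\rangle$ has mean $\langle u,u'\rangle$ and variance at most $2/D$. By Chebyshev's inequality, with probability $1-O(\gamma)$ all the inner products of $C$ are preserved to within $\gamma$, and the variables of $C$ have distinct tags. In that event the projected vectors lie in the ball of radius $2$. Moving them to the net changes the inner products by at most $4\gamma$ more. So the image $C'$ of $C$ on types is good, and $s(C')\ge\E_{\mu_C}C$.

The map $\rho$ is independent of the types, and payoffs are nonnegative. Hence Lemma~\ref{lem:minimax} gives $\E\,C(\sigma^t)\ge a\,\E_{\mu_C}C-b-O(\gamma)$. Average over $C\sim I_t$, and take $\gamma$ to be a small constant times $\eps$.
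\end{proof}

\subsection{Max-3SAT and Languages of Bounded Width}

For Max-3SAT, $\opt(I)\ge\frac78\sdp(I)$ \cite{KZ97,Zwi02}. With Theorem~\ref{thm:csp}, this proves the upper bound in Theorem~\ref{thm:sat}. For the dichotomy we use the rounding theorem of Barto and Kozik.

\begin{fact}[\cite{BK16}; see also \cite{Bra22}]\label{fact:bk}
If $\Gamma$ has bounded width, then for every $\eps>0$ there is $\delta\in(0,1)$ such that $\sdp(I)\ge1-\delta$ implies $\opt(I)\ge1-\eps$.\footnote{The proof in \cite{BK16} passes to a core and then to binary constraints, with a new variable for each constraint $C$. Our solutions carry over: extend the isometry that sends $1$ to $v_0$ and $\phi_\alpha(\sigma_x)$ to $v_{x,\alpha}$ to all of $L_2(\mu_C)$, and give the new variable the images of the indicator functions. Their rounding uses nonnegativity of inner products only for variables that share a constraint.}
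\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(1)]
Take $\delta$ from Fact~\ref{fact:bk} for $\eps/2$. Every instance satisfies
\[
\opt(I)\ge1-\eps/2-(1-\sdp(I))/\delta,
\]
because the right side is negative when $\sdp(I)<1-\delta$. Apply Theorem~\ref{thm:csp} with $a=1/\delta$, $b=1/\delta-1+\eps/2$ and error $\eps/2$.
\end{proof}

\appendix
\section{Lower Bounds}\label{sec:lb}

Both constructions draw a random sequence $I_1,\dots,I_T$ with targets $c_t=1$. One assignment satisfies the whole sequence, so $\Rec=n$. The instance $I_t$ depends only on the $t$th symbol of a uniformly random message. That symbol is therefore independent of the online assignment $\sigma^{t-1}$. Repeating the construction with fresh messages costs the offline algorithm at most $n$ per repetition, and so rules out any additive term.

\subsection{Max-3SAT}

\begin{fact}[Efremenko \cite{Efr12}]
Let $\F=\F_{512}$. For every large $T$ there is a linear map $\mathcal C:\F^T\to\F^N$, with $N\le\exp\exp(O(\sqrt{\log T\log\log T}))$, that has the following property. For each $t\in[T]$ there is a distribution on $(i_1,i_2,i_3,b_1,b_2,b_3)\in[N]^3\times\F^3$ such that each $i_j$ is uniform, and $a_t=\sum_jb_j\,\mathcal C(a)_{i_j}$ for every outcome and every $a\in\F^T$.
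\end{fact}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sat}]
Use $n=1536N$ Boolean variables $y_{j,i,b}$, for $j\in[3]$, $i\in[N]$ and $b\in\F$. Draw $a\in\F^T$ uniformly, and let $\Tr:\F\to\F_2$ be the field trace. To sample a clause of $I_t$, draw from the $t$th distribution above, and choose uniformly one of the four clauses that express
\[
y_{1,i_1,b_1}\oplus y_{2,i_2,b_2}\oplus y_{3,i_3,b_3}=\Tr(a_t).
\]
The assignment $y_{j,i,b}=\Tr(b\,\mathcal C(a)_i)$ satisfies every $I_t$.

For $t\ge2$, the bit $\Tr(a_t)$ is uniform and independent of $\sigma^{t-1}$. Hence $\E\,\val_{I_t}(\sigma^{t-1})=7/8$. Each variable occurs in a random clause with probability at most $1/N$. So reaching expected value $7/8+\eps$ takes at least $\eps N$ changes in expectation. The competitive recourse is thus at least $\eps(T-1)/1536$, and $T=(\log n)^{\omega(1)}$.
\end{proof}

\subsection{Languages Without Bounded Width}

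We use three published results. Distances between functions are relative Hamming distances. A \emph{primitive positive formula} over $\Gamma$ is an existentially quantified conjunction of constraints from $\Gamma$ and equalities.

\begin{fact}[{\cite[Theorems 3.3 and 3.7]{BK16}} and \cite{BOP18}]\label{fact:pp}
Suppose $\Gamma$ does not have bounded width. Then there are a prime $p$, an integer $\ell$, and maps $\enc:\F_p\to[q]^\ell$ and $\dec:[q]^\ell\to\F_p$ with the following property. Each equation $E$ of the form $x+y=z$ or $x=c$ over $\F_p$ has a primitive positive formula $\Phi_E$ over $\Gamma$, with $\ell$ free variables per variable of $E$, such that $\enc$ maps solutions of $E$ to solutions of $\Phi_E$, and $\dec$ maps solutions of $\Phi_E$ to solutions of $E$.
\end{fact}

\begin{fact}[{\cite[Theorem 13]{FS95}}]\label{fact:ldt}
There is a constant $c$ such that the following holds for every finite field $\F$ with $|\F|\ge cd$. Let $G:\F^2\to\F$, and let $L_{\xi,\zeta}$ be univariate polynomials of degree at most $d$, for $\xi,\zeta\in\F^2$. If $\Pr_{\xi,\zeta,s}[L_{\xi,\zeta}(s)\ne G(\xi+s\zeta)]=\delta\le1/10$, then $G$ is within distance $2\delta$ of a polynomial of total degree at most $d$.
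\end{fact}

\begin{fact}[\cite{BLR93}]\label{fact:blr}
If a map $\tau$ between finite abelian groups violates $\tau(\alpha)+\tau(\alpha')=\tau(\alpha+\alpha')$ on a fraction $\eta<1/6$ of all pairs, then it is within distance $2\eta$ of a homomorphism.
\end{fact}

Fix $\Gamma$ and $p$ as in Fact~\ref{fact:pp}. We build tests over large alphabets, convert them to equations modulo $p$, and convert the equations to constraints of $\Gamma$.

\paragraph{Step 1: Tests over large alphabets.}
Let $m$ be large, and let $\F$ be the smallest field of characteristic $p$ with $|\F|\ge m^4$. Fix $H\subset\F$ of size $m$, and list $H^m$ as $z_1,\dots,z_T$, where $T=m^m$. Draw a uniformly random polynomial $f:\F^m\to\F$ of degree less than $m$ in each variable. By interpolation, the values $a_t=f(z_t)$ are independent and uniform.

Let $\omega(r)=(r,r^m)$. For $u\in\F^m$, the polynomial $r\mapsto f(z_t+ru)$ has degree less than $m^2$. So it equals $g_{t,u}(\omega(r))$ for a bivariate polynomial $g_{t,u}$ of total degree at most $2m$. Let $J$ be a number of copies, to be fixed later. We introduce the following \emph{symbols}, each with an \emph{honest} value.
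\begin{itemize}
\item $F_j(x)\in\F$, for $0\le j\le J$ and $x\in\F^m$, with honest value $f(x)$.
\item $G_{t,u}(\xi)\in\F$, for $\xi\in\F^2$, with honest value $g_{t,u}(\xi)$.
\item $L_{t,u,\xi,\zeta}$, a univariate polynomial of degree at most $2m$, with honest value $s\mapsto g_{t,u}(\xi+s\zeta)$.
\end{itemize}
At time $t$ there are six kinds of test. In each, the parameters $u,x\in\F^m$, $\xi,\zeta\in\F^2$, $r,s\in\F$ and $j\in[J]$ that appear are uniform and independent. We omit the subscripts $t,u$ from $G$ and $L$.
\begin{align*}
&\text{(T1)}\ \ L_{\xi,\zeta}(s)=G(\xi+s\zeta), &&\text{(T4)}\ \ L_{\omega(r),\zeta}(0)=F_0(z_t+ru),\\
&\text{(T2)}\ \ L_{\omega(r),\zeta}(s)=G(\omega(r)+s\zeta), &&\text{(T5)}\ \ L_{\omega(0),\zeta}(0)=a_t,\\
&\text{(T3)}\ \ L_{\omega(0),\zeta}(s)=G(\omega(0)+s\zeta), &&\text{(T6)}\ \ F_j(x)=F_0(x).
\end{align*}
The honest values pass all tests at all times.

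Call a word $\F\to\F$ \emph{$(\delta,a)$-close} if it is within distance $\delta$ of a polynomial of degree at most $2m^2$ whose value at $0$ is $a$. Two distinct such polynomials agree on at most a $2/m^2$ fraction of $\F$. Hence a word is $(0.3,a)$-close for at most one $a$.

\begin{lemma}\label{lem:sound}
Let the symbols have random values, possibly correlated with $a_t$. Suppose that each kind of test at time $t$ fails with probability at most $10^{-3}$. Then, with probability at least $1/2$ over these values and uniform $u$ and $j\in[J]$, the word $r\mapsto F_j(z_t+ru)$ is $(0.1,a_t)$-close.
\end{lemma}

\begin{proof}
Condition on $a_t$, the symbols, $u$ and $j$. Let $\theta$ be the sum of the conditional failure probabilities of (T1)--(T5) and of the fraction of $r$ with $F_j(z_t+ru)\ne F_0(z_t+ru)$. For $r\ne0$ the point $z_t+ru$ is uniform, so $\E\theta\le0.006+1/|\F|\le0.01$. With probability at least $1/2$ we thus have $\theta\le0.02$. Assume this holds.

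By (T1) and Fact~\ref{fact:ldt}, $G$ is within distance $0.04$ of a polynomial $g$ of total degree at most $2m$. For $s\ne0$ the point $\omega(r)+s\zeta$ is uniform. So (T2) gives
\[
\Pr_{r,\zeta,s}\big[L_{\omega(r),\zeta}(s)\ne g(\omega(r)+s\zeta)\big]\le0.06+1/|\F| .
\]
Distinct polynomials of degree at most $2m$ agree on at most a $2/m^3$ fraction of $\F$. Hence, except with probability $0.07$ over $r$ and $\zeta$, the symbol $L_{\omega(r),\zeta}$ is the restriction of $g$ to its line. By (T4) and the definition of $\theta$, we get $F_j(z_t+ru)=g(\omega(r))$ for all but a $0.09$ fraction of $r$.

The same argument with (T3) and (T5) shows that $g(\omega(0))=a_t$ with positive probability over $\zeta$. This equality does not involve $\zeta$, so it holds. Finally, $g(\omega(r))$ has degree at most $2m^2$ in $r$.
\end{proof}

\paragraph{Step 2: Equations modulo $p$.}
Each symbol ranges over a vector space $\mathcal V$ over $\F_p$, of size at most $|\F|^{2m+1}$. Replace it by a \emph{table} $\tau$ of $\F_p$-valued variables, indexed by the dual space $\mathcal V^*$. The honest table of $\chi\in\mathcal V$ is $\tau(\alpha)=\alpha(\chi)$. Decode an arbitrary table to the $\chi$ whose honest table is nearest, breaking ties by a fixed rule.

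Every test other than (T5) has the form $\lambda(\chi)=\lambda'(\chi')$, where $\chi,\chi'$ are symbols and $\lambda,\lambda'$ are $\F_p$-linear maps into $\F$. Let $\tau,\tau'$ be the tables of these symbols. For each linear $\psi:\F\to\F_p$ and each choice of indices $\alpha,\alpha_1,\alpha',\alpha_1'$, create a new variable $\nu$ and the following \emph{bundle} of equations:
\begin{align*}
\tau(\alpha)+\tau(\alpha_1)&=\tau(\alpha+\alpha_1), & \tau(\alpha)+\nu&=\tau(\alpha+\psi\circ\lambda),\\
\tau'(\alpha')+\tau'(\alpha_1')&=\tau'(\alpha'+\alpha_1'), & \tau'(\alpha')+\nu&=\tau'(\alpha'+\psi\circ\lambda').
\end{align*}
For (T5), replace the second line by $\nu=\psi(a_t)$. The honest tables extend to a solution of all bundles.

If the decoded symbols fail a test, then at least $1/18$ of its bundles contain a violated equation. Indeed, suppose that the fraction is $\eta<1/18$. By Fact~\ref{fact:blr}, each table is within distance $2\eta$ of the honest table of its decoding. The equations containing $\nu$ read at most four table entries, each at a uniform index. So $\psi$ takes the same value on the two sides of the test with probability at least $1-9\eta>1/2$. A uniform $\psi$ separates distinct elements with probability at least $1/2$, so the two sides are equal.

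\paragraph{Step 3: Constraints of $\Gamma$.}
Replace each $\F_p$-valued variable by a \emph{block} of $\ell$ variables over $[q]$. Replace each equation $E$ by $\Phi_E$, with new variables for its quantifiers. For (T5), reserve enough new variables for any right-hand side, so that the set of variables does not depend on $f$.

We must remove the equalities from $\Phi_E$. Those that involve a quantified variable are eliminated by substitution. What remains are equalities between free variables, and they hold on the encodings of all solutions of $E$. If such an equality joins coordinates $i,i'$ of one argument of $x+y=z$, then $\enc_i$ and $\enc_{i'}$ are the same function. If it joins coordinates of different arguments, then $\enc_i$ and $\enc_{i'}$ are the same \emph{constant} function, because any two arguments take all $p^2$ pairs of values. The equation $x=c$ needs a small change, since an equality in its formula may hold only for $\enc(c)$. We treat it as follows.

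Create one \emph{shared} block $B_c$ for each $c\in\F_p$, and impose on it the formula $\Phi_{x=c}$, realizing its equalities by identifying variables within $B_c$. Express any other equation $x=c$ as $x+B_0=B_c$, together with the formulas of $B_0$ and $B_c$. Within every block, identify the coordinates on which $\enc$ is the same function. Across all blocks, use a single shared variable for each constant value taken by a constant coordinate of $\enc$. The honest encoding respects all these identifications, and all the equalities now hold automatically. There are at most $q+p\ell$ shared variables, counting those in the blocks $B_c$. Every other variable of a block belongs to that block alone.

Each bundle has now become a set of at most $g_0$ constraints of $\Gamma$, where $g_0$ depends only on $\Gamma$. To sample a constraint of $I_t$, choose uniformly a kind of test, a test of that kind at time $t$, one of its bundles, and one constraint of that bundle. Use the same variables for (T6) at all times. The honest assignment satisfies every $I_t$. An arbitrary assignment decodes, through $\dec$ and Step 2, to values for all the symbols. If it violates a fraction $\eta$ of $I_t$, then each kind of test fails with probability at most $6\cdot18\,g_0\,\eta$.

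\begin{proof}[Proof of Theorem~\ref{thm:dich}(2)]
We first count variables. Apart from those created for the symbols $F_j$ with $j\ge1$ and for (T6), there are $n_0=m^{O(m)}$ variables, and this number does not depend on $J$. Each pair $(j,x)$ with $j\ge1$ adds $O(|\F|^5)$ more. Set $J=n_0$. Then
\[
n=O(J|\F|^{m+5})=m^{O(m)} .
\]

Let $\eps=10^{-3}/(108g_0)$, and consider an online algorithm that maintains expected value $1-\eps$. Fix $t\ge2$. By Lemma~\ref{lem:sound}, the word $W(r)=F_j(z_t+ru)$ decoded from $\sigma^t$ is $(0.1,a_t)$-close with probability at least $1/2$.

Let $\tilde\sigma$ agree with $\sigma^t$ on the shared variables and with $\sigma^{t-1}$ elsewhere. Let $\widetilde W$ be the corresponding word decoded from $\tilde\sigma$. Given $\sigma^{t-1}$, $u$ and $j$, there are at most $q^{q+p\ell}$ candidates for $\widetilde W$, and each is $(0.3,a)$-close for at most one $a$. The value $a_t$ is uniform and independent of $\sigma^{t-1}$, $u$ and $j$. So $\widetilde W$ is $(0.3,a_t)$-close with probability at most $q^{q+p\ell}/|\F|\le1/4$.

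With probability at least $1/4$, therefore, $W$ and $\widetilde W$ differ on more than a $0.2$ fraction of $r$. Discarding $r=0$, we find that $\sigma^t$ and $\tilde\sigma$ decode $F_j(x)$ differently with probability at least $0.04$, for uniform $j\in[J]$ and $x\in\F^m$. Each such difference requires a change, between $\sigma^{t-1}$ and $\sigma^t$, in an unshared variable of the table of $F_j(x)$. These sets of variables are disjoint. Hence the expected recourse at time $t$ is at least $0.04\,J|\F|^m=\Omega(n/|\F|^5)$.

Summing over $t$ and using $|\F|\le pm^4$, the expected total recourse is $\Omega(n\cdot m^{m-20})$. Since $\Rec=n=m^{O(m)}$, the competitive recourse is at least $n^\kappa$ for some $\kappa>0$ and all large $m$.
\end{proof}

\end{document}
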